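# Exact Aggregation Versus Relaying: Optimal Error Exponents for Local Training in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—One approach to energy-aware decentralized federated learning is to average the local models exactly over a minimum spanning tree, and to tune the number of local stochastic gradient steps of each device in each iteration. We determine how far such tuning can go for smooth, strongly convex, heterogeneous losses with noisy gradients. For an even number of devices and condition number at least 200, we construct one quadratic instance on which exact aggregation leaves a mean squared error of $\Omega(T^{-2})$ after $T$ iterations. This holds for all step counts and all learning rates up to the inverse smoothness constant, provided they do not react to the gradient noise. In contrast, relaying one model back and forth around the same tree uses the same transmissions per iteration. With Lipschitz Hessians and enough local steps, its error is $\tilde O(T^{-4})$. Under the same restrictions as the first bound, every scheme that forms convex combinations of models and gives each device $T$ training runs has error $\Omega(T^{-4})$ if it uses one learning rate, and $\Omega(T^{-5})$ in general. Two learning rates attain $\tilde O(T^{-5})$ on quadratics. For quadratic losses on a fixed network, the three optimal exponents are therefore 2, 4 and 5. Drift correction and growing batch sizes lie outside this model.

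## I. Introduction

In decentralized federated learning (DFL), wireless devices train a common model without a server. Transmissions are expensive, so each device takes several stochastic gradient descent (SGD) steps between exchanges. Yan and Li [1] treat the number $\tau_{i,t}$ of steps of device $i$ in iteration $t$ as a design variable under energy and latency budgets. They average the models exactly at low energy, over a minimum spanning tree (MST) or by Ring-AllReduce. They then choose the $\tau_{i,t}$ by minimizing an upper bound on the loss. This leaves two questions. What does the best schedule achieve for the true error? Is an exact average the best use of the transmissions?

Existing lower bounds do not answer the first question. The $\Omega(T^{-2})$ bound in [2] lets the learning rate change between iterations, but all devices share that rate and one step count. The bounds in [3]–[5] concern a constant learning rate and a common step count. The fixed-point analysis in [6] excludes local rules that depend on the device or change over time. The schedule of [1] has $NT$ free parameters for $N$ devices, and these could conceivably be tuned so that the drifts of different devices cancel.

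For the second question, the closest work concerns sequential training. When the devices are visited in a fresh random order, the heterogeneity term is still of order $T^{-2}$ [7]. Reversing the order on every other pass is Strang's symmetric splitting [8]. It speeds up incremental gradient methods on quadratics [9], and with momentum it gives a fourth-order mean squared error for more general losses [10]. In the other direction, splitting formulas with positive coefficients have order at most two [11]. That barrier concerns how well one step approximates a flow. It does not bound the final error of a tuned schedule, which need not follow any flow, and Theorem 4 below shows that finite SGD steps can circumvent it.

We answer both questions for schemes built from local SGD and convex combinations of models. Our contributions are the following.

- We prove that exact aggregation has error $\Omega(T^{-2})$ on one fixed instance, for every device-dependent and time-dependent schedule chosen independently of the noise. The schedule may be designed for that instance. With ample computation, one of two constant schedules matches the bound up to logarithms.
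- We show that, for losses with Lipschitz Hessians, relaying along the MST has error $\tilde O(T^{-4})$ at the same transmission energy per iteration. We prove a matching lower bound for all convex mixing rules with a single learning rate.
- With unrestricted variation of the learning rate, we prove an $\Omega(T^{-5})$ bound and attain it up to logarithms on quadratics.

Our hard instance adapts the quadratic obstruction to local controllability from control theory [12]. Our relay analysis adds a second-order correction to the moving reference points of [13].

Section II gives the model and Section III the lower bounds. Section IV presents the matching algorithms, Section V compares their costs, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

There are $N$ devices on a connected undirected graph. Device $i$ has loss $F_i$, and $\mathbf w^*$ minimizes $F=\frac1N\sum_iF_i$. All devices know the initial model $\mathbf w_0$.

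### A. Local Training and Aggregation

A *run* at device $i$ is any finite number of steps
$$\mathbf w\leftarrow\mathbf w-\eta\big(\nabla F_i(\mathbf w)+\boldsymbol\xi\big),\qquad 0<\eta\le 1/M. \tag{1}$$
Here $\boldsymbol\xi$ is the gradient noise and $M$ is the smoothness constant. The learning rate $\eta$ may change at every step.

An *averaging scheme with budget $T$* is a sequence of runs, at most $T$ per device. Each run starts from a convex combination of $\mathbf w_0$ and the end points of earlier runs. The output $\hat{\mathbf w}$ is also such a combination. All choices may depend on the losses and may be random, but they are independent of the gradient noise. This class includes gossip, weighted averaging, device selection and sequential training.

*Exact aggregation* is the special case used in [1]. In iteration $t=1,\dots,T$, device $i$ takes $\tau_{i,t}\ge0$ steps from the common model. The uniform average of the $N$ results becomes the next common model, and the last one is the output.

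Control variates [2] and extrapolation [14] are not averaging schemes, and they can be faster. The limit on the number of runs also matters, because averaging many one-step runs imitates a large batch.

### B. Computation and Communication Model

Each SGD step costs a fixed energy on its device, and each transmitted model costs a fixed energy on its link. MST aggregation sends one model in each direction over every tree link per iteration. Ring-AllReduce, as used in [1], has every device send $N-1$ models per iteration. In both cases the communication energy is proportional to $T$. We write $K$ for the total number of SGD steps.

### C. Problem Formulation

We seek the smallest achievable value of
$$\mathrm{MSE}=\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2 \tag{2}$$
for a given budget $T$. Under Assumption 1 below, the expected loss gap lies between $\frac m2\mathrm{MSE}$ and $\frac M2\mathrm{MSE}$. Our lower bounds allow unlimited computation energy and latency, so they remain valid under any such budgets.

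## III. Convergence Limits of DFL

### A. Preliminaries

*Assumption 1:* Each $F_i$ is $m$-strongly convex and $M$-smooth. We write $\kappa=M/m$.

*Assumption 2:* Given all earlier samples, each noise vector has mean zero and $\mathbb E\|\boldsymbol\xi\|^2\le\sigma^2$.

*Assumption 3:* We have $\frac1N\sum_i\|\nabla F_i(\mathbf w^*)\|^2\le\delta^2$ and $\|\mathbf w_0-\mathbf w^*\|\le R_0$.

For the lower bounds, let $N$ be even, $\kappa\ge200$ and $\delta,\sigma>0$. Split the devices into any two equal halves, with signs $u_i=+1$ and $u_i=-1$. Put
$$c=\tfrac12\sqrt{mM},\qquad R=\delta/c,\qquad \mathbf w=R\,(x,y,v)\in\mathbb R^3 .$$
The *hard instance* is
$$F_i(\mathbf w)=R^2\Big(2mx^2+\frac M4y^2+\frac m2v^2-u_i\,c\,y(1+x)\Big),\qquad \mathbf w_0=R\,(\tfrac12,0,1). \tag{3}$$
Its noise is $\boldsymbol\xi=(0,0,\pm\sigma)$, with independent fair signs.

The Hessian in $(x,y)$ has diagonal entries $4m$ and $M/2$, and off-diagonal entries $-u_ic$. Its eigenvalues lie in $[m,M]$, because $3m(M/2-m)\ge c^2$ and $(M-4m)M/2\ge c^2$. Also $\mathbf w^*=\mathbf 0$ and $\|\nabla F_i(\mathbf 0)\|=\delta$. Thus Assumptions 1–3 hold with $R_0^2=5\delta^2/(mM)$.

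The instance depends on neither $T$ nor the scheme. Below, $c_0>0$ is an absolute constant, which we have not optimized.

### B. Lower Bound for Exact Aggregation

**Theorem 1:** *On the hard instance, every exact-aggregation scheme with $T\ge\kappa$ iterations satisfies*
$$\mathrm{MSE}\ \ge\ \frac{c_0}{m^2}\min\Big\{\frac{\kappa\delta^2}{T^2},\ \frac{\sigma^2}{NT}\Big\}. \tag{4}$$

*Proof:* See Appendix A. ∎

The mechanism is geometric. The optimum lies on the boundary of the convex region $x\ge y^2/2$, and training with infinitesimal steps never leaves this region. The two halves push $y$ in opposite directions, so averaging their models moves the result further inside. Only the finite size of an SGD step pushes outward, and a large outward push brings a large variance with it.

### C. Lower Bound for All Averaging Schemes

A *chain* is a sequence of runs in which each run has positive weight in the starting point of the next. A *block* is a maximal part of a chain whose runs all lie in the same half. Let $\Lambda$ be the ratio of the largest to the smallest learning rate in the scheme.

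**Theorem 2:** *Consider an averaging scheme with budget $T$ whose chains have at most $B$ blocks, where $B\ge\kappa$. On the hard instance,*
$$\mathrm{MSE}\ \ge\ \frac{c_0}{m^2}\min\Big\{\frac{\kappa^3\delta^2}{B^4},\ \frac{\sigma^2}{NT}\max\Big\{\frac{\kappa}{\Lambda B^2},\frac{\kappa^3}{B^4}\Big\}\Big\}. \tag{5}$$
*If the scheme takes at most $K$ steps in total, then also*
$$\mathrm{MSE}\ \ge\ \min\Big\{\frac{\delta^2}{mM},\ \frac{\sigma^2}{4m^2K}\Big\}. \tag{6}$$

*Proof:* See Appendix B. ∎

*Remark 1:* Every chain has at most $NT$ blocks. For fixed problem parameters, (5) therefore gives $\Omega(T^{-5})$ for every averaging scheme. It gives $\Omega(T^{-4})$ when $\Lambda\le T$, which covers constant rates and rates proportional to $1/t$.

*Remark 2:* Each change of half along a chain needs a separate transmission between the halves. On a ring whose links carry at most $2T$ models each, take the halves to be two arcs. Then we may use $B=4T+1$, whatever the value of $N$.

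## IV. Algorithm Design

The algorithms in this section do not need to know the losses. The parameter $\lambda>0$ is meant to be logarithmic in $T$, and $\tilde O$ hides logarithmic factors.

### A. Constant Schedules for Exact Aggregation

The next bounds are known in substance [15]. We include a short proof for the last iterate.

**Proposition 1:** *Let Assumptions 1–3 hold. Exact aggregation with $\tau_{i,t}=\tau$ and $\eta=\lambda/(m\tau T)\le1/(4M)$ satisfies*
$$\mathrm{MSE}\le e^{-\lambda/4}R_0^2+\frac{12\lambda^2\kappa\delta^2}{m^2T^2}+\frac{4\lambda\sigma^2}{m^2\tau T}.$$
*For $\tau=1$ it also satisfies $\mathrm{MSE}\le e^{-\lambda/4}R_0^2+4\lambda\sigma^2/(m^2NT)$.*

*Proof:* See Appendix C. ∎

For large $T$, the two terms of (4) are thus attained up to logarithms by a large constant $\tau$ and by $\tau=1$. When computation is ample, optimizing all the $\tau_{i,t}$ and all the learning rates gains at most a polylogarithmic factor in the worst case.

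### B. Relaying Along the Spanning Tree

A closed depth-first walk crosses every tree link once in each direction. Sending a model along this walk therefore costs every device exactly the transmissions of one MST aggregation.

> **Algorithm 1: Relay DFL**
>
> **Input:** a spanning tree, $\mathbf w_0$, $\tau$, $\eta$ and an even $T$.
>
> 1. Fix a closed depth-first walk. Number the devices $1,\dots,N$ by first visit.
> 2. In odd iterations, send the model along the walk and train in the order $1,\dots,N$.
> 3. In even iterations, send it along the reversed walk and train in the order $N,\dots,1$.
> 4. At its turn, a device takes $\tau$ steps with rate $\eta$. At its other visits, it only forwards the model.
>
> **Output:** the model after $T$ iterations, broadcast once along the tree.

**Theorem 3:** *Let Assumptions 1–3 hold, and let every $\nabla^2F_i$ be $H$-Lipschitz in operator norm. Put $K=N\tau T$, and suppose that $\eta=\lambda/(mK)\le1/(4M)$. Then Algorithm 1 satisfies*
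$$\mathrm{MSE}\le e^{-\lambda/4}R_0^2+\frac{\lambda^4}{T^4}\Big(\frac{12\kappa^3\delta^2}{m^2}+\frac{H^2\delta^4}{m^6}\Big)+\frac{10\lambda^2\kappa^2\delta^2}{m^2K^2}+\frac{4\lambda\sigma^2}{m^2K}. \tag{7}$$

*Proof:* See Appendix C. ∎

Taking $\lambda=16\ln T$ and $\tau=T^3$ gives $\tilde O(T^{-4})$. For quadratics we have $H=0$. On a ring, the term $\kappa^3\delta^2/(m^2T^4)$ then matches Theorem 2 and Remark 2 in every parameter. This holds among schemes with one learning rate, once $T\ge\max\{\kappa,N\kappa^2\delta^2/\sigma^2\}$.

*Remark 3:* Algorithm 1 trains one device at a time, so its latency exceeds that of MST aggregation. For quadratics on a ring, this can be avoided. Start one model at each device, move all $N$ models simultaneously, and reverse the direction after each iteration. Use $\tau/N$ steps per visit, where $N$ divides $\tau$, and the rate $\eta=\lambda/(m\tau T)\le1/(4M)$. An iteration then has the total energy and the latency of Ring-AllReduce with $\tau$ local steps.

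Average the models once at the end. The mean of each model is its noise-free trajectory. The noise parts are uncorrelated, each with variance at most $\eta\sigma^2/m$. Hence (7) holds with its third term multiplied by $N^2$.

### C. Reaching the Fifth Order

The restriction on $\Lambda$ in Remark 1 cannot be dropped. Short sequences of steps with rate $1/M$, mixed in with small nonnegative weights, cancel the leading bias of the relay.

**Theorem 4:** *Fix $N\ge2$ and $m,M,\delta,\sigma,R_0$. For all large $T$, there is an averaging scheme with budget $T$ and two learning rates such that*
$$\mathrm{MSE}=O\big((\ln T/T)^5\big)$$
*for all quadratic losses satisfying Assumptions 1–3. It uses $O(T)$ transmissions and $O(T^5)$ steps.*

*Proof:* See Appendix D. ∎

The hidden constants depend on the fixed parameters, including $N$. The purpose of this scheme is to show that the exponent in Theorem 2 is sharp.

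## V. Comparison of the Schemes

The comparison is analytical, and we report no simulations. Combining Sections III and IV gives the following result.

**Corollary 1:** *Fix an even $N$, $\kappa\ge200$, $\delta,\sigma>0$ and $R_0^2\ge5\delta^2/(mM)$. Over quadratic losses satisfying Assumptions 1–3, the best worst-case error is as in Table I, up to logarithmic factors. The table is unchanged if the scheme may depend on the losses.*

**Table I. Optimal orders**

| Class of schemes | MSE with budget $T$ | Budget for MSE $\epsilon$ | Attained by |
|---|---|---|---|
| Exact aggregation, any schedule | $T^{-2}$ | $\epsilon^{-1/2}$ | Proposition 1 |
| Averaging schemes with $\Lambda\le T$ | $T^{-4}$ | $\epsilon^{-1/4}$ | Theorem 3 |
| All averaging schemes | $T^{-5}$ | $\epsilon^{-1/5}$ | Theorem 4 |

All three constructions reach error $\epsilon$ with $\tilde O(1/\epsilon)$ SGD steps, and (6) shows that $\Omega(1/\epsilon)$ steps are necessary. Replacing MST aggregation by relaying on the same tree therefore reduces the communication energy from order $\epsilon^{-1/2}$ to $\tilde O(\epsilon^{-1/4})$. The computation energy stays optimal in its dependence on $\epsilon$, up to logarithms.

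## VI. Conclusions

We have found the optimal error exponents of local training with convex model averaging on noisy, strongly convex quadratics. Under exact aggregation, no allocation of local steps improves the exponent 2. Relaying with the same transmissions gives the exponent 4, which is optimal for one learning rate. The limit for the whole class is 5. We have not determined whether the exponent 5 is attainable beyond quadratics, or what can be gained by schedules that react to the observed noise.

## Appendix A: Proof of Theorem 1

By conditioning, we may assume in Appendices A and B that the scheme is deterministic. The coordinates $x,y$ are then deterministic. For the output, let $\bar v=\mathbb Ev$ and $V=\mathrm{Var}(Rv)$. Then
$$\mathrm{MSE}\ge R^2x^2+R^2\bar v^2+V,\qquad R^2=\frac{4\delta^2}{mM}. \tag{8}$$
Define
$$\psi=x-\frac{y^2}2,\qquad L_0=\frac cM=\frac1{2\sqrt\kappa},\qquad \mathcal B=\{|x|\le\tfrac12,\ |y|\le3L_0\}.$$
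Let $\chi_L$ be the projection onto $[-L,L]$.

**Lemma 1:** *Consider a step with rate $\eta\le1/M$ at a device of sign $u$, from $(x,y)\in\mathcal B$ to $(x^+,y^+)$. Let $0<L\le L_0$ and $0\le\theta\le\kappa L^2/80$. Let $I$ be the indicator of $|y|\le L/2$, and put $r=4m+ucy$. Then:*

*(a) $(x^+,y^+)\in\mathcal B$ and $0\le1-\eta r\le(1-\eta m)^3$.*

*(b) $u\big(\chi_L(y^+)-\chi_L(y)\big)\ge I\min\{\eta c/4,\ L/2\}$.*

*(c) $\theta-\psi^+\le(1-\eta r)(\theta-\psi)+5m\theta\eta I+\frac98mM\eta^2$.*

*Proof:* See Appendix E. ∎

Since $\mathcal B$ is convex, every model of the scheme lies in it. For a step $j$, let $d_j$ be the product of the factors $1-\eta m$ over the later steps of the same run.

Take $L=L_0$, so that Lemma 1 applies to all $\theta\le\theta_0=1/320$. Set
$$\gamma=\frac{\theta_0}4,\qquad C=1+\frac8\gamma,\qquad \theta=\frac{\kappa}{3200\,CT}\le\frac{\theta_0}2 .$$

*1) One run.* Fix an iteration, whose common starting point has values $y$ and $\psi$. For the run of device $i$, define the following quantities:

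- $y_i$ and $\psi_i$ are the final values;
- $a_i=\prod_j(1-\eta_jm)$ and $\Pi_i=\prod_j(1-\eta_jr_j)\le a_i^3$;
- $s_i=\sum_j\eta_jI_j$ and $Q_i=\sum_j\eta_j^2d_j^2$.

Since $\eta c/4\le L_0/2$, Lemma 1(b) gives
$$cs_i/4\le u_i\big(\chi_L(y_i)-\chi_L(y)\big)\le2L_0. \tag{9}$$
In particular $s_i\le8/M$, so $5ms_i\le1/5$. Unrolling Lemma 1(c) gives
$$\theta-\psi_i\le\Pi_i(\theta-\psi)+5m\theta s_i+\tfrac98mMQ_i. \tag{10}$$

Call the run *long* if $a_i<2/3$. Inequality (10) also holds with $\theta_0$ in place of $\theta$. Rearranging that version shows that we may subtract $(\theta_0-\theta)(1-\Pi_i-5ms_i)$ from the right side of (10). For a long run, this amount is at least $\frac{\theta_0}2(1-\frac8{27}-\frac15)\ge\gamma$.

*2) Aggregation.* In the rest of this appendix, bars and $\mathrm{Var}_i$ denote the mean and variance over devices. Let $\ell$ be the fraction of long runs. The averaged model has $\psi^+=\frac1N\sum_i\psi_i+\frac12\mathrm{Var}_i(y_i)$. The map $\chi_L$ is 1-Lipschitz and $\sum_iu_i=0$, so Cauchy–Schwarz and (9) give
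$$\mathrm{Var}_i(y_i)\ge\mathrm{Var}_i\big(\chi_L(y_i)\big)\ge\Big(\frac1N\sum_iu_i\chi_L(y_i)\Big)^2\ge\frac{mM\bar s^2}{64}.$$
Moreover, $5m\theta\bar s-mM\bar s^2/128\le800\theta^2/\kappa$. Put $Z=(\theta-\psi)_+$, which lies in $[0,1]$ on $\mathcal B$. Averaging (10) yields
$$Z^+\le Z'+\frac{800\theta^2}\kappa+\frac98mM\bar Q,\qquad Z'=(\bar\Pi Z-\gamma\ell)_+. \tag{11}$$
Meanwhile, the variance $V$ of the third coordinate of the common model obeys
$$V^+=\bar a^2V+\sigma^2\bar Q/N. \tag{12}$$

*3) Matching the two contraction factors.* Let $\phi(Z)=Z+4Z^2/\gamma$. We claim that
$$\phi(Z')\le\bar a^2\phi(Z). \tag{13}$$
We have $a^3\le2a-1$ on $[2/3,1]$ and $a^3\le2a$ on $[0,1]$. Hence $\bar\Pi\le2\bar a-1+\ell\le\bar a^2+\ell$. Also $\bar\Pi\le\bar a$.

If $Z'\le\bar a^2Z$, then (13) is immediate. Otherwise $0<Z'\le\bar aZ-\gamma\ell$, so $Z'^2\le\bar a^2Z^2-\gamma\ell Z'$. It therefore suffices to show that $Z'-\bar a^2Z\le4\ell Z'$.

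This is clear when $\ell\ge1/4$. When $\ell<1/4$, we have $\bar a\ge\frac34\cdot\frac23=\frac12$, and hence $Z\le4Z'$. Then $Z'-\bar a^2Z\le\ell Z\le4\ell Z'$, which proves (13).

*4) Conclusion.* On $[0,1]$, the function $\phi$ is increasing and $C$-Lipschitz. Initially $Z=V=0$. By (11)–(13) and induction, after $T$ iterations,
$$Z\le\phi(Z)\le\frac{800\,CT\theta^2}\kappa+\frac{9CmMN}{8\sigma^2}V=\frac\theta4+\frac{9CmMN}{8\sigma^2}V.$$
If the last term exceeds $\theta/4$, then $V\ge c_0\sigma^2/(m^2NT)$. Otherwise $x\ge\psi\ge\theta/2$, and
$$R^2x^2\ge\frac{\delta^2\theta^2}{mM}\ge\frac{c_0\kappa\delta^2}{m^2T^2}.$$
In both cases (8) gives (4). ∎

## Appendix B: Proof of Theorem 2

*1) Reduction to chains.* Trace back from the output. At each convex combination, choose a predecessor with probability equal to its weight, until $\mathbf w_0$ is reached. This defines a random chain, and we write $\mathbb E_{\rm ch}$ for expectation over it. For fixed noise values, every step is affine. By induction over the runs, the output is therefore the $\mathbb E_{\rm ch}$-average of the model obtained by executing the chain from $\mathbf w_0$.

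For a step $j$ of the chain, let $D_j$ be the product of $1-\eta m$ over all later steps of the chain. Let $D_0$ be the product over all its steps. Then $D_j\le d_j$ and $\bar v=\mathbb E_{\rm ch}D_0$. Telescoping along the chain gives
$$m\sum_j\eta_jD_j=1-D_0,\qquad 2m\sum_j\eta_jD_j^2\ge1-D_0^2\ge1-D_0. \tag{14}$$
For any step $j$ of the scheme, let $\omega_j=\mathbb E_{\rm ch}[D_j\mathbf 1\{j\text{ is on the chain}\}]$. Summing over all steps of the scheme, we have
$$V=\sigma^2\sum_j\eta_j^2\omega_j^2,\qquad \sum_j\eta_jd_j^2\le\frac{NT}m. \tag{15}$$
The inequality holds because $m\sum_j\eta_jd_j\le1$ within each of the at most $NT$ runs.

By (14), $m\sum_j\eta_j\omega_j=1-\bar v$. Cauchy–Schwarz then gives $V\ge\sigma^2(1-\bar v)^2/(m^2K)$. Considering $\bar v\ge1/2$ and $\bar v<1/2$ in (8) proves (6).

*2) Bias along a chain.* Apply Lemma 1 with
$$L=\frac{\sqrt\kappa}{320B}\le L_0,\qquad \theta=\frac{\kappa L^2}{80}.$$
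Thus $\theta$ is an absolute multiple of $\kappa^2/B^2$. Every step satisfies
$$\eta\le\frac4c\min\Big\{\frac{\eta c}4,\frac L2\Big\}+\frac{c\eta^2}{2L}.$$
By Lemma 1(b), the minima sum to at most $2L$ over the steps with $I=1$ in one block. We also have
$$5m\theta\cdot\frac{8LB}c=\frac\theta4,\qquad 5m\theta\cdot\frac c{2L}=\frac{McL}{32}\le\frac{mM}{128}.$$
Initially $\psi=1/2\ge\theta$. Unrolling Lemma 1(c) shows that the chain ends with
$$x\ge\psi\ge\tfrac34\theta-2mM\sum_j\eta_j^2D_j^2 .$$
Hence the output has $x\ge\frac34\theta-2mMP$, where $P=\mathbb E_{\rm ch}\sum_j\eta_j^2D_j^2$.

If $P\le\theta/(8mM)$ or $\bar v\ge1/2$, then (8) gives $\mathrm{MSE}\ge R^2\theta^2/4$. This is the first term of (5).

*3) Variance.* Now let $P>\theta/(8mM)$ and $\bar v<1/2$. By Cauchy–Schwarz, (15) and $\eta_j\le1/M$,
$$P^2\le\Big(\sum_j\eta_j^2\omega_jd_j\Big)^2\le\frac V{\sigma^2}\cdot\frac{NT}{mM},\qquad\text{so}\qquad V\ge\frac{\sigma^2\theta^2}{64\,mMNT}. \tag{16}$$
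Next, (14) gives $P\le\eta_{\max}/m$, and so $\eta_{\min}\ge\theta/(8\Lambda M)$. It also gives
$$\sum_j\eta_j\omega_jd_j\ge\mathbb E_{\rm ch}\sum_j\eta_jD_j^2\ge\frac1{4m}.$$
By Cauchy–Schwarz and (15), $\sum_j\eta_j\omega_j^2\ge1/(16mNT)$. Therefore
$$V\ge\frac{\sigma^2\eta_{\min}}{16\,mNT}\ge\frac{\sigma^2\theta}{128\,\Lambda mMNT}. \tag{17}$$
Together, (16) and (17) give the second term of (5). ∎

## Appendix C: Proofs of Proposition 1 and Theorem 3

**Lemma 2:** *Let $f$ be $m$-strongly convex and $M$-smooth, and let $\eta\le1/(4M)$. Suppose that $\mathbf w-\mathbf q=\mathbf z+\mathbf J$ and*
$$\mathbf z^+=\mathbf z-\eta\big(\nabla f(\mathbf w)-\nabla f(\mathbf q)+\boldsymbol\beta+\boldsymbol\xi\big),$$
*with $\boldsymbol\xi$ as in Assumption 2. Then, in expectation over $\boldsymbol\xi$,*
$$\mathbb E\|\mathbf z^+\|^2\le\Big(1-\frac{\eta m}4\Big)\|\mathbf z\|^2+\eta\Big(3M\|\mathbf J\|^2+\frac{5\|\boldsymbol\beta\|^2}m+\eta\sigma^2\Big).$$

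*Proof:* See Appendix F. ∎

If the last bracket is at most $A$ in each of $k$ steps, then
$$\mathbb E\|\mathbf z_k\|^2\le e^{-\eta mk/4}\|\mathbf z_0\|^2+4A/m. \tag{18}$$

*Proof of Proposition 1.* After $j$ local steps at device $i$, take $\mathbf q=\mathbf w^*$, $\mathbf J=-j\eta\nabla F_i(\mathbf w^*)$ and $\boldsymbol\beta=\mathbf 0$. The device average of $\mathbb E\|\mathbf z\|^2$ obeys the recursion of Lemma 2 with $A=3M\tau^2\eta^2\delta^2+\eta\sigma^2$.

The vectors $\mathbf J$ sum to zero over the devices. Aggregation therefore replaces each $\mathbf z$ by their mean, which does not increase the average squared norm. Now (18) gives the first bound. For $\tau=1$, apply Lemma 2 to $F$, with $\mathbf J=\boldsymbol\beta=\mathbf 0$ and variance $\sigma^2/N$. ∎

*Proof of Theorem 3.* Put $h=N\tau\eta=\lambda/(mT)$. Two iterations consist of $n=2N\tau$ steps, indexed by $k=0,\dots,n-1$. The device $i_k$ of step $k$ satisfies $i_k=i_{n-1-k}$. Define
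$$\mathbf g_k=\nabla F_{i_k}(\mathbf w^*),\qquad \mathbf G_k=\eta\sum_{j<k}\mathbf g_j,\qquad \mathbf q_k=\mathbf w^*-\mathbf G_k,$$
$$\mathbf e_k=\nabla F_{i_k}(\mathbf q_k)-\mathbf g_k,\qquad \boldsymbol\beta=\frac1n\sum_{k<n}\mathbf e_k,\qquad \mathbf J_k=-\eta\sum_{j<k}(\mathbf e_j-\boldsymbol\beta).$$
Both $\mathbf G_n$ and $\mathbf J_n$ vanish, so we extend these sequences periodically. Let $\mathbf w_k$ be the model after $k$ steps. Direct substitution shows that $\mathbf z_k=\mathbf w_k-\mathbf q_k-\mathbf J_k$ follows the recursion of Lemma 2 with $f=F_{i_k}$. After every even iteration, $\mathbf z_k=\mathbf w_k-\mathbf w^*$.

If a list of vectors sums to zero, each partial sum has norm at most half the sum of their norms. Applying this to one iteration gives $\|\mathbf G_k\|\le h\delta/2$, and hence $\|\mathbf e_k\|\le Mh\delta/2$. Applying it to two iterations gives $\|\mathbf J_k\|\le Mh^2\delta$.

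It remains to bound $\boldsymbol\beta$. Let $\mathbf A_k=\nabla^2F_{i_k}(\mathbf w^*)$. By Taylor's theorem, $\|\mathbf e_k+\mathbf A_k\mathbf G_k\|\le Hh^2\delta^2/8$. The symmetry of the order gives $\mathbf A_{n-1-k}=\mathbf A_k$ and $\mathbf G_{n-1-k}=-\mathbf G_{k+1}$. Thus
$$\sum_k\mathbf A_k\mathbf G_k=\frac12\sum_k\mathbf A_k(\mathbf G_k-\mathbf G_{k+1})=-\frac\eta2\sum_k\mathbf A_k\mathbf g_k .$$
It follows that $\|\boldsymbol\beta\|\le\eta M\delta/2+Hh^2\delta^2/8$. We may therefore use (18) over $K$ steps with
$$\frac{4A}m\le\frac{12M^3h^4\delta^2}m+\frac{H^2h^4\delta^4}{m^2}+10\eta^2\kappa^2\delta^2+\frac{4\eta\sigma^2}m .$$
Substituting $h$ and $\eta$ gives (7). ∎

## Appendix D: Proof of Theorem 4

Represent a model by the vector $(\mathbf w-\mathbf w^*,1)$, and let $\mathbf o=(\mathbf 0,1)$ represent the optimum. A noise-free step at device $i$ is multiplication by $\mathbf I+\eta\mathbf X_i$, where
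$$\mathbf X_i=\begin{pmatrix}-\nabla^2F_i&-\nabla F_i(\mathbf w^*)\\ \mathbf 0&0\end{pmatrix},\qquad \|\mathbf X_i\|\le M+\sqrt N\delta,\qquad \sum_i\mathbf X_i\mathbf o=\mathbf 0 .$$

*1) Bias of the relay.* For small $s>0$, take $\tau=\lceil(Ms)^{-4}\rceil$ and $\eta=s/\tau$. Then $(\mathbf I+\eta\mathbf X_i)^\tau=e^{s\mathbf X_i}+O(s^6)$. Two noise-free iterations of Algorithm 1 therefore act as
$$\mathbf S=e^{s\mathbf X_1}\cdots e^{s\mathbf X_N}e^{s\mathbf X_N}\cdots e^{s\mathbf X_1}+O(s^6).$$
The linear and quadratic Taylor terms of this product are $2s\sum_i\mathbf X_i$ and $2s^2(\sum_i\mathbf X_i)^2$. Both annihilate $\mathbf o$. Hence
$$\mathbf S\mathbf o=\mathbf o+s^3\mathbf C\mathbf o+O(s^4),$$
where $\mathbf C$ is a homogeneous cubic polynomial in the noncommuting $\mathbf X_i$. Its coefficients depend only on $N$.

*2) Cancellation with nonnegative weights.* Let $\mathbf P_i=\mathbf I+\mathbf X_i/M$. For a word $\pi$ of zero to three device indices, let $\mathbf P_\pi$ be the corresponding product. There are $n_0=1+N+N^2+N^3$ such words. Substituting $\mathbf X_i=M(\mathbf P_i-\mathbf I)$ gives
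$$\mathbf C=M^3\sum_\pi b_\pi\mathbf P_\pi .$$
The $b_\pi$ depend only on $N$. Setting every $\mathbf P_i=\mathbf I$ in this formal identity shows that $\sum_\pi b_\pi=0$. Since $\sum_i\mathbf P_i\mathbf o=N\mathbf o$, we also have $\sum_\pi\mathbf P_\pi\mathbf o=n_0\mathbf o$.

Let $b^*=\max_\pi|b_\pi|$, and define
$$p_\pi=(Ms)^3(b^*-b_\pi)\ge0,\qquad p=\sum_\pi p_\pi=(Ms)^3b^*n_0 .$$
For small $s$ we have $p\le1/2$. Moreover, $\sum_\pi p_\pi\mathbf P_\pi\mathbf o=p\,\mathbf o-s^3\mathbf C\mathbf o$.

One *stage* of the scheme proceeds as follows. From the current model, perform the two relay iterations. From the same model, execute each word $\pi$ by single steps of rate $1/M$. Combine the results with the weights $1-p$ and $p_\pi$. Without noise, a stage sends $\mathbf o$ to
$$(1-p)\mathbf S\mathbf o+p\,\mathbf o-s^3\mathbf C\mathbf o=\mathbf o+O(s^4).$$

*3) Error recursion.* As a map of $\mathbf w$, a noise-free stage has Lipschitz constant at most $(1-p)e^{-2Nms}+p\le1-ms$, for small $s$. Because all steps are affine, the noise adds a term of conditional mean zero. The relay contributes variance at most $2N\tau\eta^2\sigma^2=O(s^6)$. Each word has variance at most $3\sigma^2/M^2$ and weight $O(s^3)$. By convexity of the square,
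$$\mathrm{MSE}^+\le(1-ms)\,\mathrm{MSE}+\frac{O(s^8)}{ms}+O(s^6).$$

A stage uses at most $2+3n_0$ runs per device, and a number of transmissions bounded in terms of $N$. Perform $T'=\lfloor T/(2+3n_0)\rfloor$ stages with $s=5\ln T/(mT')$. The final error is at most $T^{-5}R_0^2+O(s^5)$, and the number of steps is $O(T\tau)=O(T^5)$. ∎

## Appendix E: Proof of Lemma 1

By (3), the step is
$$x^+=(1-4\eta m)x+\eta ucy,\qquad y^+=y+\frac{\eta M}2(y^\circ-y),\qquad y^\circ=2uL_0(1+x).$$
On $\mathcal B$ we have $L_0\le uy^\circ\le3L_0$ and $c|y|\le3m/4$.

(a) We have $|x^+|\le\frac12(1-4\eta m)+\frac34\eta m\le\frac12$, and $y^+$ lies between $y$ and $y^\circ$. Also $3m\le r\le5m$, so $0\le1-\eta r\le1-3\eta m\le(1-\eta m)^3$.

(b) The value $uy^+$ lies between $uy$ and $uy^\circ\ge L$, so its projection is at least that of $uy$. If $|y|\le L/2$, then $u(y^+-y)\ge\eta ML_0/4=\eta c/4$. In this case the projection can rise by at least $L/2$ before it saturates.

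(c) Expanding $\psi^+=x^+-(y^+)^2/2$ and using $x=\psi+y^2/2$ gives the identity
$$\theta-\psi^+=(1-\eta r)(\theta-\psi)+\eta\Big(r\theta-\frac{M-r}2y^2\Big)+\frac12(y^+-y)^2 .$$
The middle bracket is always at most $5m\theta$. It is nonpositive when $|y|>L/2$, because then $\frac{M-r}2y^2\ge ML^2/16\ge5m\theta$. Finally, $|y^+-y|\le3\eta c$, so the last term is at most $\frac98mM\eta^2$. ∎

## Appendix F: Proof of Lemma 2

Let $\boldsymbol\Delta=\nabla f(\mathbf w)-\nabla f(\mathbf q)$ and $U=\langle\boldsymbol\Delta,\mathbf z+\mathbf J\rangle$. Co-coercivity and strong convexity give
$$U\ge\frac{\|\boldsymbol\Delta\|^2}M,\qquad U\ge m\|\mathbf z+\mathbf J\|^2\ge\frac m2\|\mathbf z\|^2-m\|\mathbf J\|^2 .$$
Expanding the square yields
$$\mathbb E\|\mathbf z^+\|^2\le\|\mathbf z\|^2+\eta\big(-2U+2\langle\boldsymbol\Delta,\mathbf J\rangle-2\langle\boldsymbol\beta,\mathbf z\rangle+2\eta\|\boldsymbol\Delta\|^2+2\eta\|\boldsymbol\beta\|^2+\eta\sigma^2\big).$$
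The terms in the bracket satisfy
$$2\langle\boldsymbol\Delta,\mathbf J\rangle\le\frac U2+2M\|\mathbf J\|^2,\qquad 2\eta\|\boldsymbol\Delta\|^2\le\frac U2,$$
$$-2\langle\boldsymbol\beta,\mathbf z\rangle\le\frac m4\|\mathbf z\|^2+\frac{4\|\boldsymbol\beta\|^2}m,\qquad 2\eta\|\boldsymbol\beta\|^2\le\frac{\|\boldsymbol\beta\|^2}m .$$
Applying the second lower bound on $U$ to the remaining term $-U$ proves the lemma. ∎
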